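# The Randomness Required to Preserve Local Intrinsic Dimensionality under Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on local intrinsic dimensionality (LID) after random projection assume a uniformly random subspace, whereas an implementation draws one matrix from finitely many coin tosses. We determine how many tosses are needed. Fix the ambient dimension $m$, the target dimension $t<m$, and a tolerance $\varepsilon\le 1/4$. We ask that, for every data distribution on the unit cube, a single projection reproduce the distance distribution of the uniform model down to radius $\delta$. The error allowed is a factor $\delta^{\pm\varepsilon}$, measured logarithmically and averaged over the coins and over reference points drawn from the data. We prove that $\Theta(\log\log\log(1/\delta))$ random bits are necessary and sufficient. Thus one fixed list of $(\log\log(1/\delta))^{O(1)}$ projections serves all distributions, with no regularity assumption. Conversely, for any list of $o(\log\log(1/\delta))$ projections and any $0<d<m$, some distribution of scale-averaged LID at least $d-o(1)$ is reduced to about $td/m$ or less by every member of the list.

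## 1 Introduction

Random projection is a standard way of reducing the dimension of data without examining it. Its usual justification is the Johnson-Lindenstrauss (JL) lemma [13], by which $O(\log n)$ dimensions suffice to approximately preserve all distances among $n$ points. Much subsequent work has sought to replace the uniformly random subspace by something cheaper, such as a matrix of coin tosses [1] or a matrix generated from a short seed [14]. There is a simple limit to these savings. A set of $n$ points can contain the origin together with a kernel vector of each of $n-1$ matrices, and so a guarantee for all pairs requires at least $\log_2 n$ random bits.

For similarity search, what often matters is the rate at which neighborhoods grow. If $F$ is the cumulative distribution function of the distance from a reference point, this rate is measured by the local intrinsic dimensionality (LID), denoted by $\mathrm{ID}^*_F$ [10]. Houle and Kawarabayashi [11] studied the distance distribution $F_\perp$ obtained after uniform random projection from $\mathbb R^m$ to $t$ dimensions. They proved that, when both distributions are smooth and both LID values exist,

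$$\frac{t\cdot \mathrm{ID}^*_F}{t+\mathrm{ID}^*_F}\;\le\;\mathrm{ID}^*_{F_\perp}\;\le\;\mathrm{ID}^*_F .$$

Classical estimates [6, 12], recalled in Section 2, identify the middle term as $\min\{\mathrm{ID}^*_F,t\}$. The appropriate target dimension is therefore governed by the LID, and not by the number of points.

In this model, every sample is projected to a fresh subspace, drawn with infinite precision. In practice one matrix, drawn from a finite list, is applied to all of the data. Does the conclusion survive, and how much randomness does it need?

The main contribution of this paper is an answer that is tight up to a constant factor. Fix $m$, $t$ and $\varepsilon\le1/4$. Suppose that, for every data distribution on the unit cube, a single projection is to reproduce $F_\perp(r)$ over $\delta\le r\le1$ to within a factor $\delta^{\pm\varepsilon}$, in the logarithmic mean over coins and reference points (Definition 2). Then the least possible number of random bits is

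$$\Theta\big(\log\log\log(1/\delta)\big),$$

with constants depending on $m$ and $\varepsilon$. The lower bound holds for every way of choosing the matrices. It also shows that for any fixed finite ensemble, including that of [1], there are fractal distributions that retain only about a fraction $t/m$ of their dimension.

The upper bound can be read as a derandomization, at resolution $\delta$, of the dimension part of the projection theorem of Marstrand and Mattila [17, 18]. Kaufman's energy method [15] bounds the collision probability of each pair of points separately, and needs a number of directions polynomial in $1/\delta$. The deeper estimates of [3, 4, 20] also assume polynomially many directions. Much smaller sets of directions have been obtained for regular classes of sets by Orponen [19] and by Fiedler and Stull [7]. In the negative direction, prescribed countable sets of directions can be exceptional (see [8]). Our lower bound quantifies the resolution at which a finite set must fail.

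The proofs draw on several earlier ideas. Measuring a projection one block of digits at a time goes back to Hochman and Shmerkin [9], and our pointwise accounting of information resembles the algorithmic approach of [7]. Logarithmically many shifts, chosen as in the Alon-Roichman theorem [2], were used by Dvir and Shpilka [5] to expand linear subspaces. The lower bound starts from the familiar fact that boxes of polynomials grow little under multiplication by their variables (see [16]).

Section 2 sets out the model and the counting tools. Section 3 states and proves the two bounds, and Section 4 discusses their implications.

## 2 Local Intrinsic Dimensionality

Throughout, $1\le t<m$ and $k=m-t$. Logarithms are to base 2 unless otherwise indicated. The letters $C$ and $c$ denote positive constants that depend only on $m$, and may change from line to line.

### 2.1 Intrinsic Dimensionality at Finite Resolution

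A *data distribution* is any Borel probability measure $\mu$ on $[0,1)^m$. Let $\psi_V$ be the orthogonal projection to a $t$-dimensional subspace $V$. For a reference point $Q$, put

$$F(r)=\mu\{X:\|X-Q\|\le r\},\qquad F_V(r)=\mu\{X:\|\psi_V(X-Q)\|\le r\}.$$

The function $F_\perp(r)$ of [11] is the average of $F_V(r)$ over uniformly random $V$. In all expectations, $Q$ is drawn from $\mu$, independently of the projection.

For smooth $F$, one defines $\mathrm{ID}_F(r)=rF'(r)/F(r)$ and $\mathrm{ID}^*_F=\lim_{r\to0^+}\mathrm{ID}_F(r)$ [10]. We use a version that requires no smoothness.

**Definition 1.** *For $0<r<1$, the* scale-averaged LID *at resolution $r$ is $\mathrm{AID}_F(r)=\log F(r)/\log r$.*

Since $\ln F(r_0)-\ln F(r)=\int_r^{r_0}\mathrm{ID}_F(u)\,du/u$, we have $\mathrm{AID}_F(r)\to\mathrm{ID}^*_F$ whenever the latter exists. The following estimates are standard (see [6]).

**Lemma 1.** *For $0<r\le\rho$,*

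$$c\,(r/\rho)^tF(\rho)\le F_\perp(r)\le C\sum_{i\ge0}2^{-it}F(2^ir),\qquad F_\perp(\rho)\le C(\rho/r)^tF_\perp(r).$$

*Proof:* The squared length of the uniform projection of a unit vector has the $\mathrm{Beta}(t/2,k/2)$ distribution. Hence $F_\perp(r)$ is within constant factors of $\int\min\{1,(r/\|X-Q\|)^t\}\,d\mu(X)$, and this integral satisfies all three inequalities. □

In particular, if $\mathrm{AID}_F(r)\to d$ then $\mathrm{AID}_{F_\perp}(r)\to\min\{d,t\}$. We wish to reproduce this behavior with a single projection.

**Definition 2.** *A random $t$-dimensional subspace $V$ is* $(\varepsilon,\delta)$-faithful *if, for every data distribution $\mu$,*

$$\mathbf E_{V,Q}\ \sup_{\delta\le r\le1}\big|\log F_V(r)-\log F_\perp(r)\big|\;\le\;\varepsilon\log(1/\delta).$$

Faithfulness implies that $\mathbf E\,|\mathrm{AID}_{F_V}(\delta)-\mathrm{AID}_{F_\perp}(\delta)|\le\varepsilon$.

### 2.2 Two Counting Properties

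For a partition $\mathcal D$, we write $D(Q)$ for the cell containing $Q$.

**Lemma 2.** *Let $\mathcal D$ and $\mathcal E$ be finite Borel partitions of $[0,1)^m$, with each cell of $\mathcal D$ meeting at most $n_1$ cells of $\mathcal E$. Assign to each $D\in\mathcal D$ a Borel set $D^*$, so that no point lies in more than $n_2$ of these sets. Then*

$$\mathbf E\big[\mu(D(Q)^*)/\mu(E(Q))\big]\le n_1n_2 .$$

*Proof:* The expectation equals $\sum_D\mu(D^*)\sum_E\mu(D\cap E)/\mu(E)$, which is at most $n_1\sum_D\mu(D^*)\le n_1n_2$. □

The second property shows that half of Definition 2 holds for every projection.

**Lemma 3.** *For every $V$ and $0<\delta<1$, we have $\mathbf E\sup_{\delta\le r\le1}F_\perp(r)/F_V(r)\le C\log^2(2/\delta)$.*

*Proof:* Let $r\le1$ and $\rho\ge r$. Take $\mathcal D$ to be a grid of cubes of side $\rho$, and $D^*$ the union of $D$ and its neighbors. Take $\mathcal E$ to be the preimage under $\psi_V$ of a grid of cubes of diameter $r$. Lemma 2 gives

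$$\mathbf E[F(\rho)/F_V(r)]\le C(\min\{\rho,1\}/r)^t.$$

By Lemma 1, $\mathbf E[F_\perp(r)/F_V(r)]\le C\log(2/r)$. Also by Lemma 1, rounding $r$ down to a power of 2 decreases this ratio by at most a constant factor. Summing over the powers of 2 in $[\delta/2,1]$ completes the proof. □

## 3 Intrinsic Dimensionality under Limited Randomness

Our first theorem provides faithful projections from very few coins.

**Theorem 1.** *There is a constant $C=C(m)$ such that, for $0<\varepsilon\le1/4$ and $\log(1/\delta)\ge C\varepsilon^{-7}$, an $(\varepsilon,\delta)$-faithful subspace can be sampled using at most*

$$C\varepsilon^{-2}\log\log\log(1/\delta)+C\varepsilon^{-4}\log(1/\varepsilon)$$

*fair coin tosses. The subspace is the row space of a matrix $[\,I_t\mid\Lambda\,]$, where each entry of $\Lambda$ is a sum of at most $C\varepsilon^{-4}\log(1/\varepsilon)$ powers of 2.*

The second theorem shows that all members of a short list can be defeated at once.

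**Theorem 2.** *For $0<d<m$ and $0<\varepsilon<1$, there is a constant $C_1=C_1(m,d,\varepsilon)$ with the following property. Let $V_1,\dots,V_N$ be any $t$-dimensional subspaces, and let $H=2^{2^{C_1N}}$. Then there is a data distribution $\mu$ such that, for all $0<r\le1$:*

1. *$F(r)\le Hr^d$ at every reference point;*
2. *each set $\psi_{V_j}(\operatorname{supp}\mu)$ can be covered by at most $Hr^{-td/m-\varepsilon}$ sets of diameter at most $r$.*

If $N=o(\log\log(1/\delta))$, then $H=\delta^{-o(1)}$. In that case $\mathrm{AID}_F(\delta)\ge d-o(1)$ everywhere. On the other hand, Lemma 2 and Jensen's inequality give $\mathbf E\,\mathrm{AID}_{F_{V_j}}(\delta)\le td/m+\varepsilon+o(1)$ for every $j$.

**Corollary 1.** *Fix $m$, $t$ and $0<\varepsilon\le1/4$. As $\delta\to0$, the least number of coin tosses with which an $(\varepsilon,\delta)$-faithful subspace can be sampled is $\Theta(\log\log\log(1/\delta))$.*

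*Proof:* The upper bound is Theorem 1. For the lower bound, let a faithful subspace take $N$ values, and apply Theorem 2 to them with $d=t$ and tolerance $1/16$. Lemma 1 gives $F_\perp(\delta)\le CH\delta^t\log(2/\delta)$, and Lemma 2 gives $\mathbf E[1/F_V(\delta)]\le H\delta^{-t^2/m-1/16}$. Since $t-t^2/m\ge1/2$, Jensen's inequality yields

$$\tfrac14\log\tfrac1\delta\;\ge\;\mathbf E\log\frac{F_V(\delta)}{F_\perp(\delta)}\;\ge\;\tfrac7{16}\log\tfrac1\delta-2\log H-\log\big(C\log\tfrac2\delta\big).$$

For small $\delta$ this forces $2^{C_1N}\ge\frac1{16}\log(1/\delta)$. Thus $N\ge c\log\log(1/\delta)$, and at least $\log N$ tosses are required. □

### 3.1 The Random Projection

The construction has integer parameters $K\ge4$, $\ell\ge2$ and $w\ge K$. We write

$$\beta=2^\ell,\qquad L=Kw,\qquad \eta=\frac{\log(2\ell)}{\ell},\qquad\theta=\frac1K+\eta .$$

Real numbers will be expanded in base $\beta$. We first fix, once and for all, a small set of digit shifts.

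**Lemma 4.** *There is a multiset $S$ of elements of $\{0,\dots,w-2\}$, whose size is a power of 2 not exceeding $CK^2\log w$, such that all finitely supported $f,g:\mathbb Z\to\mathbb R$ satisfy*

$$\Big|\frac1{|S|}\sum_{\sigma\in S}\sum_bf(b)g(b+\sigma)-\frac1w\sum_{\sigma=0}^{w-1}\sum_bf(b)g(b+\sigma)\Big|\le\frac CK\|f\|_2\|g\|_2 .$$

*Proof:* By Parseval's identity, it suffices that the two averages of $e^{2\pi i x\sigma}$ differ by at most $C/K$ for all $x\in\mathbb R/\mathbb Z$. Draw $n$ independent uniform elements of $\{0,\dots,w-2\}$, where $n$ is the least power of 2 exceeding $2K^2\ln(4Kw)$. By Hoeffding's inequality, with positive probability the real and imaginary parts of the sample average are within $1/K$ of their means at all $Kw$ multiples of $1/(Kw)$. The averages are $2\pi w$-Lipschitz in $x$, so the deviation is at most $C/K$ everywhere. Including the value $w-1$ changes the mean by at most $2/w$. □

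The matrix is built in $K$ independent *rounds* $j=0,\dots,K-1$. In round $j$ we make two independent choices:

- a shift $s_j=jw+\sigma_j$, with $\sigma_j$ uniform in $S$;
- a $t\times k$ matrix $G_j$, with independent entries uniform in $\{0,\beta^{-2},2\beta^{-2},\dots,1-\beta^{-2}\}$.

Put

$$\Lambda_j=\sum_{i<j}\beta^{-s_i}G_i,\qquad\Lambda=\Lambda_K,$$

and let $V$ be the row space of $[\,I_t\mid\Lambda\,]$. This takes $K(\log|S|+2tk\ell)$ coin tosses. Round $j$ writes only the digits in positions $s_j+1$ and $s_j+2$, both of which lie in $(jw,(j+1)w]$. Consequently, for $i\ge j$,

$$\text{all entries of }\Lambda_i-\Lambda_j\text{ lie in }[0,\beta^{-jw}).\tag{1}$$

### 3.2 Excess and Vacancy

For a Borel function $f$ on $[0,1)^m$ with finitely many values, define the *information* of $f$ at $Q$ by

$$I[f]=-\log_\beta\mu\{X:f(X)=f(Q)\},\qquad I[f\mid g]=I[f,g]-I[g]\ge0 .$$

We write $\xi\preceq\zeta$ if $\mathbf E\max\{\xi-\zeta,0\}\le C\eta$, and $\xi\approx\zeta$ if this holds in both directions. These relations can be chained a bounded number of times. They survive truncation of both sides, and multiplication by a random variable with values in $[0,m]$. We need two facts.

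**(I1)** If each value of $g$ is compatible with at most $n$ values of $f$, then $I[f]\preceq I[g]+\log_\beta n$.

**(I2)** $I[f\mid g,h]\preceq I[f\mid g]$.

In both cases the difference $\xi$ of the two sides satisfies $\mathbf E\beta^\xi\le1$. For (I1) this is Lemma 2. For (I2), the expectation is at most $\sum\Pr[g,h]\Pr[f\mid g]=1$. Jensen's inequality then gives $\mathbf E\max\{\xi,0\}\le\mathbf E\log_\beta(1+\beta^\xi)\le1/\ell$.

Write $X=(U,Y)$ with $U\in[0,1)^t$ and $Y\in[0,1)^k$. Given a $t\times k$ matrix $A$, put $Z=U+AY$. For any integer $a$, let $[Z]_a=\lfloor\beta^aZ\rfloor$ coordinatewise. Define $[Y]_b$ in the same way, so that $[Y]_b=0$ when $b\le0$. Set

$$\begin{aligned}J_A(a,b)&=I\big[[Z]_a,[Y]_b\big],\\ e_A(a,b)&=\min\{k,\ J_A(a,b+1)-J_A(a,b)\}\in[0,k],\\ v_A(a,b)&=\max\{0,\ t-J_A(a+1,b)+J_A(a,b)\}\in[0,t].\end{aligned}$$

The *excess* $e$ is the information in digit $b+1$ of $Y$ that the output $Z$ has not captured. The *vacancy* $v$ is the unused capacity of digit $a+1$ of the output. We will show that a round leaves almost no excess aligned with a vacancy at its own shift. Lemma 4 will then extend this conclusion from $S$ to the average over all shifts.

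**Lemma 5.** *For fixed matrices $A$ and $A'$:*

1. *if the entries of $A-A'$ have absolute value at most $\beta^{b-a}$, then $J_A(a,b)\approx J_{A'}(a,b)$;*
2. *if $a\le a'$ and $b\le b'$, then $e_A(a',b)\preceq e_A(a,b)$ and $v_A(a,b)\preceq v_A(a,b')$.*

*Proof:* Where $[Y]_b$ is constant, each coordinate of $(A-A')Y$ varies by at most $k\beta^{-a}$. A cell of either partition therefore meets at most $C$ cells of the other, and (I1) gives the first claim. The second follows from (I2), since finer digits determine coarser ones. □

**Lemma 6.** *Fix a matrix $A'$ and integers $s,b\ge0$. Let $a=b+s+1$ and $A=A'+\beta^{-s}G$, where $G$ is distributed as $G_0$. Then*

$$\mathbf E_{G,Q}\big[e_A(a+1,b)\,v_A(a,b)\big]\le C\eta .$$

*Proof:* Consider the masses

$$T=\beta^{-J_A(a+1,b)},\qquad T'=\beta^{-J_A(a+1,b+1)},\qquad T''=\beta^{-J_A(a,b)},$$

and let $W=T/\max\{T',\beta^{-t}T''\}$. The smaller of the two factors in the lemma is at most $\log_\beta(1+W)$, and the larger is at most $m$.

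We split the cell of mass $T$ according to $\|Y-Y_Q\|_\infty$, where the subscript $Q$ denotes the value at $Q$. Let $T_*$ be the mass of the part where this distance is at most $\beta^{-b-1}$. For $0\le i<\ell$, put $\rho_i=2^{-i}\beta^{-b}$, and let $T_i$ be the mass of the part where the distance lies in $(\rho_i/2,\rho_i]$. Then $T=T_*+\sum_iT_i$, and Lemma 2 gives $\mathbf E[T_*/T']\le3^k$.

Let $Z'=U+A'Y$. Every point counted by $T_i$ belongs to the set

$$N_i=\big\{X:\ \|Y-Y_Q\|_\infty\le\rho_i,\ \ \|Z'-Z'_Q\|_\infty\le(k+1)\beta^{-s}\rho_i\big\},$$

which does not depend on $G$. Fix $Q$, and fix $X\in N_i$ such that some coordinate of $Y-Y_Q$ exceeds $\rho_i/2$ in absolute value. Condition on all columns of $G$ except the one that multiplies this coordinate. For $\|Z-Z_Q\|_\infty\le\beta^{-a-1}$ to hold, each of the $t$ remaining entries must fall in an interval of length at most $4\cdot2^i\beta^{-2}$. This has probability at most $(5\cdot2^i\beta^{-2})^t$. Hence

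$$\xi_i=\frac{T_i}{(2^i\beta^{-2})^t\,\mu(N_i)}\quad\text{satisfies}\quad\mathbf E\,\xi_i\le5^t .$$

Now fix $G$. Consider the grid with side $\beta^{-s}\rho_i$ in the $Z$ coordinates and side $\rho_i$ in the $Y$ coordinates. On $N_i$ we have $\|Z-Z_Q\|_\infty\le(2k+1)\beta^{-s}\rho_i$, so $N_i$ lies within a bounded number of grid steps of the cell of $Q$. Each grid cell meets at most $(2^{-i}\beta)^t$ cells of $([Z]_a,[Y]_b)$. By Lemma 2,

$$\zeta_i=\frac{\mu(N_i)}{(2^{-i}\beta)^t\,T''}\quad\text{satisfies}\quad\mathbf E\,\zeta_i\le C .$$

Since $\xi_i\zeta_i=T_i/(\beta^{-t}T'')$, we obtain

$$1+W\le1+\frac{T_*}{T'}+\sum_i\xi_i\zeta_i\le\Big(1+\frac{T_*}{T'}+\sum_i(\xi_i+\zeta_i)\Big)^2 .$$

Jensen's inequality gives $\mathbf E\log_\beta(1+W)\le2\log_\beta(C\ell)\le C\eta$. □

### 3.3 Proof of Theorem 1

Let $P(a)=J_\Lambda(a,0)$ be the information in the first $a$ digits of the output. Let $R(a)=J_\Lambda(a,a)\ge P(a)$, which measures the input at the same depth. The central step is to show that the output can seldom have a vacancy while it lags far behind the input.

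**Lemma 7.** *The quantity $\Omega=\sum_{a=0}^{L-1}v_\Lambda(a,0)\,\big(R(a)-P(a)\big)$ satisfies $\mathbf E\,\Omega\le C\theta L^2$.*

*Proof:* For $0\le j\le K$ and $0\le a,b<L$, define

$$e_j(b)=e_{\Lambda_j}(b+jw,\,b),\qquad v_j(a)=v_{\Lambda_j}(a,\,a+1-jw),$$

and extend both by zero to all integers. These sequences depend only on $Q$ and on the rounds before $j$. Put

$$\Phi_j(s)=\sum_be_j(b)\,v_j(b+s+1).$$

Every term $J(a',b')$ in the definitions of $e_j$ and $v_j$ has $a'-b'\le jw$. By (1) and Lemma 5, we may therefore replace $\Lambda_j$ in them by any later $\Lambda_i$, up to $\approx$. The second part of Lemma 5 then gives $e_{j+1}(b)\preceq e_j(b)$ and $v_{j+1}(a)\preceq v_j(a)$. Using $|x|=x+2\max\{-x,0\}$ and telescoping, we find that for each $a$ and $b$,

$$\sum_{j<K}\mathbf E|e_j(b)-e_{j+1}(b)|+\sum_{j<K}\mathbf E|v_j(a)-v_{j+1}(a)|\le m+CK\eta\le C\theta K.\tag{2}$$

Next, condition on $s_j$ and on the earlier rounds, and let $a=b+s_j+1$. Since $s_j+2\le(j+1)w$, Lemma 5 gives

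$$e_{j+1}(b)\preceq e_{\Lambda_{j+1}}(a+1,b),\qquad v_{j+1}(a)\preceq v_{\Lambda_{j+1}}(a,b).$$

Lemma 6 thus yields $\mathbf E\,\Phi_{j+1}(s_j)\le C\eta L$. Moreover,

$$\Phi_j(s_j)\le\Phi_{j+1}(s_j)+t\sum_b|e_j(b)-e_{j+1}(b)|+k\sum_a|v_j(a)-v_{j+1}(a)|.$$

Together with (2), this shows that

$$\sum_{j<K}\mathbf E\,\Phi_j(s_j)\le C\theta KL.\tag{3}$$

The shift $\sigma_j$ is independent of $e_j$ and $v_j$, whose $\ell^2$ norms are at most $m\sqrt L$. By Lemma 4,

$$\frac1w\sum_{\sigma=0}^{w-1}\mathbf E\,\Phi_j(jw+\sigma)\le\mathbf E\,\Phi_j(s_j)+\frac{CL}K .$$

We sum over $j$, multiply by $w$, and use (3). Each pair $0\le b<a<L$ occurs exactly once, with $j=j(a,b)=\lfloor(a-b-1)/w\rfloor$. Hence

$$\sum_{0\le b<a<L}\mathbf E\big[e_{j(a,b)}(b)\,v_{j(a,b)}(a)\big]\le C\theta L^2.\tag{4}$$

For such a pair we have $a\ge b+jw$, so Lemma 5 gives $e_\Lambda(a,b)\preceq e_j(b)$ and $v_\Lambda(a,0)\preceq v_j(a)$. A digit of $Y$ has $\beta^k$ possible values, so (I1) gives $J_\Lambda(a,b+1)-J_\Lambda(a,b)\preceq e_\Lambda(a,b)$. It follows that

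$$\mathbf E\big[v_\Lambda(a,0)\big(J_\Lambda(a,b+1)-J_\Lambda(a,b)\big)\big]\le\mathbf E[e_j(b)v_j(a)]+C\eta .$$

The differences on the left sum over $0\le b<a$ to $R(a)-P(a)$. The lemma now follows from (4). □

We use Lemma 7 to bound $P$ from below. Let $\tau=\sqrt\theta\,L$, and note that $\tau\ge\sqrt L$. Given $0\le a\le L$, let $b$ be the largest index in $[0,a]$ with $R(b)-P(b)\le\tau$. Such an index exists because $R(0)=P(0)$. The vacancies $v_\Lambda(a',0)$ with $b<a'<a$ then sum to at most $\Omega/\tau$. Since $P$ is nondecreasing and $P(a'+1)-P(a')\ge t-v_\Lambda(a',0)$, we have

$$P(a)\ge R(b)+t(a-b)-\Delta,\qquad\text{where }\Delta=\tau+t+\Omega/\tau .\tag{5}$$

Here $\Delta$ does not depend on $a$, and $\mathbf E\Delta\le C\tau$.

It remains to pass from cells to distances. The entries of $\Lambda$ lie in $[0,1)$, so the cell defining $R(b)$ has diameter at most $C\beta^{-b}$. By (5) and Lemma 1,

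$$\beta^{-P(a)}\le\beta^{\Delta}\beta^{-t(a-b)}F(C\beta^{-b})\le C\beta^\Delta F_\perp(\beta^{-a}).$$

The rows of $[\,I_t\mid\Lambda\,]$ lie in $V$, so $\|Z-Z_Q\|\le C\|\psi_V(X-Q)\|$. Lemma 2 therefore shows that

$$\Xi=\sum_{a=0}^LF_V(\beta^{-a})\,\beta^{P(a)}\quad\text{satisfies}\quad\mathbf E\,\Xi\le CL.$$

Suppose that $\beta^{-L}\le\delta$. For $r\in[\delta,1]$, choose $a$ with $\beta^{-a-1}<r\le\beta^{-a}$. Using Lemma 1 again,

$$F_V(r)\le\Xi\,\beta^{-P(a)}\le C\,\Xi\,\beta^{\Delta+t}F_\perp(r).$$

We combine this with Lemma 3 and apply Jensen's inequality to obtain

$$\mathbf E\sup_{\delta\le r\le1}\big|\log F_V(r)-\log F_\perp(r)\big|\le C\tau\ell+C\log(L\ell)\le C\sqrt\theta\,L\ell.\tag{6}$$

Finally, for a sufficiently large constant $C_0=C_0(m)$, take

$$K=\lceil C_0\varepsilon^{-2}\rceil,\qquad\ell=\lceil K\log K\rceil,\qquad w=\Big\lceil\frac{\log(1/\delta)}{K\ell}\Big\rceil .$$

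The hypothesis on $\delta$ ensures that $w\ge K$ and $\log(1/\delta)\le L\ell\le2\log(1/\delta)$. Since $\theta\le C/K$, the right side of (6) is at most $\varepsilon\log(1/\delta)$. The number of coin tosses is at most $K\log\log w+CK\ell$, and each entry of $\Lambda$ has at most $2K\ell$ nonzero binary digits. Both are as claimed. □

### 3.4 Proof of Theorem 2

We first find a finite set of real numbers that grows little under all $N$ projections. We then add together dilates of this set at all scales. Since the entries of the projections may satisfy approximate algebraic relations, we need to control how such a set can cluster.

Let $p\ge1$ be an integer, let $M$ be a perfect square with $\sqrt M>21p$, and let $B\ge\sqrt M$. By a *progression* we mean a set

$$\Pi=\Big\{\sum_{j=1}^pn_jx_j:\ n_j\in\mathbb Z,\ |n_j|\le M_1\Big\},$$

where the $x_j$ are real and $M_1\le M^2$ is a positive integer. For integers $i$ and $a\ge0$, put

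$$\Pi(i)=\Pi\cap[-B^i,B^i],\qquad\mathcal R_a(\Pi)=\{i:\Pi(i)\ne\Pi(i-a)\}.$$

**Lemma 8.** *Every progression has the following properties.*

1. *$|\mathcal R_a|\le14pa$, and $\prod_{i\in\mathcal R_a}|\Pi(i)|/|\Pi(i-a)|=|\Pi|^a$.*
2. *$\sum_{i\notin\mathcal R_a}B^{-i}\max\Pi(i)\le28pB^{-a}$.*
3. *An interval of length $B^i$ contains at most $4^p|\Pi(i)|$ points of $\Pi+\Pi$.*
4. *$\Pi(i)$ can be covered by at most $4^{p+1}|\Pi(i)|/|\Pi(i-a)|$ closed intervals of radius $2B^{i-a}$.*

*Proof:* Suppose that $|\mathcal R_1|\ge14p$. Using every other index in $\mathcal R_1$, we find nonzero $y_1,\dots,y_{7p}\in\Pi$ with $|y_{j+1}|>B|y_j|$. Let $q=\sqrt M$. The $q^{7p}$ sums $\sum u_jy_j$ with integers $0\le u_j<q$ are distinct. However, each is an integer combination of the $x_j$ with coefficients bounded by $7pq^5$, and there are at most $(21pq^5)^p<q^{6p}$ of these. Thus $|\mathcal R_1|<14p$.

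An index $i$ lies in $\mathcal R_a$ exactly when $(i-a,i]$ meets $\mathcal R_1$, which gives the bound in (1). The product telescopes, since $\Pi(i)=\{0\}$ for all sufficiently small $i$ and $\Pi(i)=\Pi$ for all sufficiently large $i$.

If $i\notin\mathcal R_a$, then either $\Pi(i)=\{0\}$, or $\max\Pi(i)\le B^{i'}$ for some $i'\in\mathcal R_1$ with $i'\le i-a$. Summing a geometric series for each $i'$ gives (2).

For (3), divide the integer coefficient box $[-2M_1,2M_1]^p$ into $4^p$ boxes of side at most $M_1$. Two points of the interval that arise from the same box differ by an element of $\Pi(i)$.

For (4), take a maximal subset of $\Pi(i)$ with pairwise distances greater than $2B^{i-a}$. The translates of $\Pi(i-a)$ by its points are disjoint subsets of $(\Pi+\Pi)\cap[-2B^i,2B^i]$. By (3), the latter set has at most $4^{p+1}|\Pi(i)|$ elements. □

For the rest of this section, constants may also depend on $d$ and $\varepsilon$. Let $\alpha=d/m$. Fix $0<\gamma<1/2$ so small that

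$$\alpha'=(1+\gamma)\alpha,\qquad\alpha''=\alpha'\,\frac{1+2\gamma}{1-\gamma}$$

satisfy $\alpha''<1$ and $t(\alpha''+\gamma)\le td/m+\varepsilon$.

**A set of slow growth.** Represent each $\psi_{V_j}$ by a matrix $A_j$ with orthonormal rows. Let $\lambda_1,\dots,\lambda_n$ be all entries of these matrices, so that $n=Nmt$. Take $D_0=c_0n$ and $p=\binom{n+D_0}n$. Since $p\le(e(1+c_0))^n$, a sufficiently large integer constant $c_0$ gives $(1+\gamma)^{D_0}>2p$. Let $M$ be the least power of 4 such that

$$M\ge m^{D_0}\qquad\text{and}\qquad M^\gamma\ge4^{14p(p+1)}.$$

Then $p\le2^{CN}$ and $\log M\le Cp^2$.

For $0\le D\le D_0$, let $\Gamma_D$ be the set of values at $(\lambda_1,\dots,\lambda_n)$ of the integer polynomials of degree at most $D$ whose coefficients are bounded by $Mm^D$. We have $|\Gamma_0|=2M+1$ and $|\Gamma_{D_0}|\le(2M+1)^{2p}$. Hence $|\Gamma_{D+1}|\le|\Gamma_D|^{1+\gamma}$ for some $D<D_0$. Put

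$$\Gamma=\Gamma_D,\qquad\Gamma'=\tfrac1m\Gamma_{D+1},\qquad B=|\Gamma|^{(1-\gamma)/\alpha'} .$$

Both sets are progressions. Also $|\Gamma|\ge M$, $B\ge\sqrt M$ and $\log B\le Cp^3$. Since all $|\lambda_u|\le1$, for every $i$ and $j$ we have

$$A_j\big(\Gamma(i)^m\big)\subseteq\big(m\,\Gamma'(i)\big)^t.\tag{7}$$

**The distribution.** For weights $\omega_i\in[1,2]$, and independent $g_i$ uniform in $\Gamma(i)$, let

$$\xi=\sum_{i\in\mathbb Z}\omega_iB^{-i}g_i .$$

By Lemma 8(2) with $a=0$, the series converges uniformly, and its range is a compact subset of $[-56p,56p]$. Let $\xi'$ be formed from independent copies $g'_i$ with the same weights, and put $W=\max_iB^{-i}|g_i-g'_i|$. Parts (3) and (1) of Lemma 8 give, for every integer $a\ge0$,

$$\Pr[W\le B^{-a}]\le\prod_{i\in\mathcal R_a(\Gamma)}\frac{4^{p+1}|\Gamma(i-a)|}{|\Gamma(i)|}\le M^{\gamma a}|\Gamma|^{-a}\le B^{-\alpha'a}.$$

As $\alpha<\alpha'<1$, it follows that $\mathbf E\,W^{-\alpha}\le CB$.

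Choose the weights independently and uniformly from $[1,2]$. Integrating first over the weight of a term that attains $W$, and using $\alpha<1$, we find that

$$\mathbf E|\xi-\xi'|^{-\alpha}\le C\,\mathbf E\,W^{-\alpha}\le CB.$$

Fix weights for which $\mathbf E|\xi-\xi'|^{-\alpha}\le CB$. By Markov's inequality, $\xi$ lies with probability at least $1/2$ in the set of $x$ satisfying $\mathbf E|x-\xi'|^{-\alpha}\le2CB$. Let $\nu$ be the distribution of $\xi$ conditioned on this set. Every interval of length $r$ then has $\nu$-measure at most $4CBr^\alpha$.

Define $\mu$ to be the product measure $\nu^m$, contracted by the factor $1/(120p)$ and translated to the center of the unit cube. Then $F(r)\le(CBp)^mr^d$ at every reference point.

**The projections.** Let $x$ lie in the support of $\nu^m$. By (7), each coordinate of $A_jx$ has the form $m\sum_i\omega_iB^{-i}h_i$ with $h_i\in\Gamma'(i)$. Fix $a\ge1$. For $i\in\mathcal R_a(\Gamma')$, round $h_i$ to the center of an interval supplied by Lemma 8(4), and discard all other terms.

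By parts (1) and (2) of that lemma, the total error is at most $CpaB^{-a}$. The number of possible rounded sums is at most

$$4^{14p(p+1)a}|\Gamma'|^a\le|\Gamma|^{(1+2\gamma)a}=B^{\alpha''a}.$$

The image of the support is therefore covered by at most $(CpaB^{\alpha''a})^t$ sets of diameter $B^{-a}$. The same holds after contraction.

Given $0<r\le1$, choose $a\ge1$ with $B^{-a}\le r\le B^{1-a}$. Then $a\le1+\log(1/r)\le Cr^{-\gamma}$, and the number of covering sets is at most

$$(CpB)^t\,r^{-t(\alpha''+\gamma)}\le(CpB)^t\,r^{-td/m-\varepsilon}.$$

Finally, $\log\big((CpB)^m\big)\le Cp^3\le2^{C_1N}$ for a suitable $C_1$. Both claims of the theorem follow. □

## 4 Conclusion

At a typical reference point, the uniform projection model of [11] can be realized to finite resolution by one matrix drawn from a very short list. The data may be chosen with full knowledge of the list, provided that it does not depend on the draw. It need not lie on a manifold, and its LID may vary freely with location and scale.

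Theorem 1 also applies to finite data. If $\mu$ is the empirical distribution of $n$ points in the unit cube, then $nF_V(r)$ is the number of points returned by a range query in the projected space. Take $\delta=n^{-A}$ for a fixed $A>0$ and large $n$. With probability at least $1-\sqrt\varepsilon$ over the projection and a random query from the data set, this number is within a factor $n^{A\sqrt\varepsilon}$ of its expectation under uniform projection, at all radii in $[\delta,1]$ simultaneously. For fixed $m$ and $\varepsilon$ this takes $O(\log\log\log n)$ random bits, whereas preserving every pairwise distance takes at least $\log n$.

By Theorem 2, the dependence on the resolution cannot be removed. For every ensemble with finitely many members, the scale-averaged form of the lower bound of [11] fails on some distribution, for instance with $d=t$ when $m>2t$.

These results are asymptotic in $\delta$, and their constants depend on the ambient dimension. They concern scale-averaged LID, and do not assert that the limit $\mathrm{ID}^*$ exists after projection. Two questions remain open. The first is the exact order of the length of the list, which we have placed between $c\log\log(1/\delta)$ and $(\log\log(1/\delta))^{O(1)}$. The second is whether a list of comparable length, made up of independent uniformly random subspaces, is faithful with high probability.
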